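# WORST-CASE SIZE OF NEURAL NETWORK AND POLYNOMIAL APPROXIMATIONS TO DYNAMIC LOGIT MODELS WITH PATIENT AGENTS

Claude

*Autonomous unpublished manuscript*

□ *The solution of a dynamic discrete choice model can be approximated as a function of the parameters before estimation begins. I determine how large such an approximation must be, in the worst case, when the horizon $H=1/(1-\beta)$ is long. The models are binary logit models with arbitrary finite state spaces, bounded utilities that are affine in $k$ parameters, and $m$ transition probabilities bounded away from zero. For fixed $k$ and $m$, small error $\varepsilon$ at one state takes of order $H^{m/2}\min\{H/\varepsilon,H^2\}^{(k+m)/2}$ bits. This is sharp up to constants for $\varepsilon\ge1/H$ and up to logarithms otherwise. Up to logarithms, it is also the optimal size of a logistic network with logarithmic depth and polynomially bounded weights. Under uniform error, Smolyak polynomials need of order $H^{k+3m/2}$ terms even for a fixed small $\varepsilon$, and full tensor products attain this up to logarithms. The worst-case size advantage of networks is therefore $\max\{1,\varepsilon H\}^{(k+m)/2}$, up to logarithms.*

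**Keywords** Artificial neural network; Discount factor; Dynamic discrete choice model; Metric entropy; Smolyak polynomials.

**JEL Classification** C35; C45; C61; C63.

## 1. INTRODUCTION

Full-solution estimation of a dynamic discrete choice model (DDCM) calls for the solution of a dynamic program (DP) at many parameter values. Norets (2012) moves this work ahead of estimation. He fits an artificial neural network (ANN) to the difference in expected value functions, treating the parameters as inputs, and uses the network inside a posterior simulator. Nineteen neurons perform well for the bus engine model of Rust (1987). Related methods are surveyed by Scheidegger (2026) and developed for static choice models by Huch and Keane (2026).

Norets (2012) states a consistency theorem for a fixed model and gives no bound on the size of the network. He suggests that networks do well because their basis functions adapt, and he leaves a comparison with Smolyak polynomials for future work. This article gives worst-case answers to both the size question and the comparison. The emphasis is on the discount factor $\beta$, which is often close to one in applications.

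Consider binary logit models with finite state spaces of any size, bounded utilities that are affine in $k$ parameters, and $m$ free transition probabilities bounded away from zero. Write $H=1/(1-\beta)$ and $p=k+m$. For fixed $k,m$, large $H$, and small $\varepsilon$, the table gives the size that is necessary and sufficient for uniform error $\varepsilon$ at one state.

| | $\varepsilon\ge1/H$ | $\varepsilon<1/H$ |
|---|---|---|
| Bits in any encoding | $H^{k/2+m}\varepsilon^{-p/2}$ | $H^{k+3m/2}$ |
| Nonzero ANN weights | $H^{k/2+m}\varepsilon^{-p/2}$ | $H^{k+3m/2}$ |
| Smolyak or tensor polynomial terms | $H^{k+3m/2}$ | $H^{k+3m/2}$ |

The upper left entry is sharp up to constants, and the others up to powers of $\log(H/\varepsilon)$. The networks have logarithmic depth and polynomially bounded weights. The lower bounds in the first two rows hold even for average error.

Thus, at fixed accuracy, a transition probability adds twice as much to the network exponent as a utility parameter. With $k=m=2$, as in the logit version of Norets's application, networks need about $H^3$ weights and polynomials need about $H^5$ terms. The gap closes at $\varepsilon=1/H$. A sample of $I$ choices calls for $\varepsilon$ of order $I^{-1/2}$, so this threshold corresponds to $I=H^2$.

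The complexity results of Chow and Tsitsiklis (1989) and Rust (1997) concern the solution of a single DP. Dependence on the primitives is studied by Norets (2010) and van der Laan et al. (2025), who establish differentiability. The closest approximation results are those of Dudley (1974) and Bronshtein (1976) for convex sets and functions. They directly give the upper left upper bound when $m=0$. Their lower bounds do not carry over, because logit shocks make the solution analytic. Deriving network lower bounds from metric entropy is standard; see Bölcskei et al. (2019), Petrova and Wojtaszczyk (2022), and Mao and Xu (2026). To my knowledge, the dependence of the entropy of DDCM solutions on the horizon has not been determined before.

Two steps carry the argument. The first identifies the scales on which the solution is analytic and varies boundedly: $H^{-1}$ for utility parameters and $H^{-3/2}$ for transition probabilities. The second constructs models in which the agent's choices reveal the parameters down to those scales, in spite of the shocks.

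Section 2 describes the models and their regularity. Section 3 proves the upper bounds. Section 4 constructs the worst-case models and proves the lower bounds.

## 2. DDCM AND ITS PARAMETERS

### 2.1. The Model

Fix integers $k,m\ge0$ with $p=k+m\ge1$. The parameter vector is
$$\theta=(\alpha,\eta)\in\Theta=[-1,1]^k\times\Big[\frac1{4m},\frac1{2m}\Big]^m,\qquad \eta_0=1-\sum_{j=1}^m\eta_j .$$
When $m=0$, the second factor is absent. Throughout, $H\ge2$, and $c,C$ denote positive constants that depend only on $k,m$ and may change between appearances.

A model has a finite state space $S$ and two alternatives $d\in\{1,2\}$. The per-period utility $u(s,d;\alpha)$ is affine in $\alpha$, with $|u|\le1$ on $[-1,1]^k$. The transition law is
$$P_\eta(s'\mid s,d)=\sum_{j=0}^m\eta_jP_j(s'\mid s,d),$$
where the $P_j$ are Markov kernels. Equivalently, each period nature draws $\xi\in\{0,\dots,m\}$ with probabilities $\eta_j$ and applies $P_\xi$. The mileage increments in Rust's model have this form.

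Utility shocks are additive, independent, and extreme value with unit scale. With a suitable location normalization, the Bellman equation is
$$V(s)=\log\Big(\tfrac12e^{Q(s,1)}+\tfrac12e^{Q(s,2)}\Big),\qquad Q=u+\beta P_\eta V. \tag{1}$$
Its solution satisfies $|V|\le H$. The object to be approximated is
$$F(s,\theta)=\beta P_\eta V(s,1)-\beta P_\eta V(s,2).$$
The log odds of alternative 1 equal $u(s,1)-u(s,2)+F(s,\theta)$. Let $\mathcal F_H$ be the set of functions $F(s,\cdot)$ on $\Theta$ obtained from all such models and all their states.

For a distribution $\pi$ on the alternatives, put $\kappa(\pi)=\sum_d\pi_d\log(2\pi_d)\in[0,\log2]$. The logarithm in (1) equals $\max_\pi\{\sum_d\pi_dQ(s,d)-\kappa(\pi)\}$. Standard dynamic programming then gives
$$V(s)=\max_\pi E_\pi\Big[\sum_{t\ge0}\beta^t\{u(s_t,d_t)-\kappa(\pi(\cdot\mid s_t))\}\ \Big|\ s_0=s\Big]. \tag{2}$$
The maximum is over stationary randomized policies, and the logit policy attains it at all states simultaneously.

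### 2.2. Curvature

Put $y=(\alpha,\sqrt H\eta)$, and let $Y$ be the image of $\Theta$ under this rescaling.

**Lemma 1.** *There is $C_1=C_1(k,m)$ such that, for every model and every $(s,d)$, the function $U_d(y)=\beta P_\eta V(s,d)/H$ is bounded by one and $C$-Lipschitz, and $U_d(y)+C_1|y|^2$ is convex on $Y$. At each $y\in Y$, this convex function has a subgradient $g(y)$ with $|g(y)-2C_1y|\le C$.*

*Proof.* By (2), $U_d=\max_\pi U_\pi$, where
$$U_\pi=\frac1H\sum_{t\ge1}\beta^t\sum_{\xi_1,\dots,\xi_t}L_t(\xi;\eta)\,r_t(\xi;\alpha),\qquad L_t=\prod_{l=1}^t\eta_{\xi_l}.$$
Here $r_t$ is the expectation of $u-\kappa$ at date $t$ given the draws. For fixed $\pi$ it does not depend on $\eta$, is affine in $\alpha$, and is bounded by 2.

Each derivative $\partial\log L_t/\partial\eta_j$ is a sum of $t$ independent bounded variables with mean zero. The second derivatives of $\log L_t$ are at most $Ct$ in absolute value. Hence
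$$\sum_\xi|\partial_jL_t|\le C\sqrt t,\qquad \sum_\xi|\partial_i\partial_jL_t|\le Ct.$$
Since $\sum\beta^t\sqrt t\le H^{3/2}$ and $\sum\beta^tt\le H^2$, the gradient and Hessian of $U_\pi$ in $y$ are bounded by $C$. A single $C_1$ therefore makes every $U_\pi+C_1|y|^2$ convex. Take the maximum over $\pi$, and let $g(y)$ be the gradient of a function that attains it at $y$. □

### 2.3. Analyticity

Set $H_i=H$ for $i\le k$ and $H_i=H^{3/2}$ for $i>k$, so that $\prod_iH_i=H^{k+3m/2}$.

The next proof uses a norm that controls the total conditional variance along a path. Inequality (3) is a form of the variance bound in Azar et al. (2013). Running a contraction in such a norm is modeled on the treatment of quadratic backward stochastic differential equations by Tevzadze (2008) and Kramkov and Pulido (2016).

**Lemma 2.** *For every model and state, $F(s,\cdot)$ extends holomorphically to the union, over $\theta^\circ\in\Theta$, of the polydiscs*
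$$\{\theta\in\mathbb C^p:\ |\theta_i-\theta_i^\circ|<c/H_i\text{ for all }i\}.$$
*On the polydisc centered at $\theta^\circ$, it satisfies $|F(s,\theta)-F(s,\theta^\circ)|\le1$.*

*Proof.* Let $u^\circ,P,V^\circ,Q^\circ,\pi$ be the utility, kernel, solution, and logit policy at $\theta^\circ$. For complex functions $q,h$ of $(s,d)$, define
$$\pi q(s)=\sum_d\pi(d\mid s)q(s,d),\quad K=P\pi,\quad G=\sum_{t\ge0}\beta^tK^t,\quad \|h\|_*=\max_{s,d}(G|h|)(s,d).$$
Then $\|Gh\|_\infty\le\|h\|_*\le H\|h\|_\infty$. The conditional variance of $q$ one period ahead is
$$\Gamma(q)=K|q|^2-|Kq|^2=\operatorname{Var}_P(\pi q)+P\operatorname{Var}_\pi(q).$$

*Step 1: total variance.* If $q=Gh$, then $\beta Kq=q-h$, so $\beta|Kq|^2\ge|q|^2-2|q||h|$. Therefore
$$\beta\Gamma(q)\le2|q||h|-(\mathrm{Id}-\beta K)|q|^2.$$
Apply the positive operator $G=(\mathrm{Id}-\beta K)^{-1}$ and use $\beta\ge1/2$. This gives
$$\|\Gamma(Gh)\|_*\le4\|h\|_*^2. \tag{3}$$

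*Step 2: change of kernel.* For $\theta$ in the polydisc, put $\Delta P=P_\eta-P$ and
$$\gamma=\max_{0\le j\le m}|\eta_j-\eta_j^\circ|/\eta_j^\circ\le4mcH^{-3/2}.$$
Entrywise, $|\Delta P|\le\gamma P$, and $\Delta P$ annihilates constants. Thus $|\Delta Pf|\le\gamma\operatorname{Var}_P(f)^{1/2}$. Each row of $G$ has mass $H$, so (3) and the Cauchy–Schwarz inequality yield
$$\|\Delta P\,\pi Gh\|_*\le2\gamma\sqrt H\,\|h\|_*. \tag{4}$$
By (2), $V^\circ=\pi G(u^\circ-\kappa)$. Hence $\|\Delta P\,V^\circ\|_*\le4\gamma H^{3/2}$.

*Step 3: the nonlinear term.* Substituting $Q=Q^\circ+q$ in the logarithm in (1) gives $V=V^\circ+\pi q+R(q)$. Here, with $\pi_d=\pi(d\mid s)$,
$$R(q)(s)=\rho\big(q(s,1)-q(s,2)\big),\qquad \rho(x)=\log(\pi_2+\pi_1e^x)-\pi_1x.$$
For complex $|x|\le1/2$,
$$|\rho'(x)|=\Big|\frac{\pi_1\pi_2(e^x-1)}{1+\pi_1(e^x-1)}\Big|\le4\pi_1\pi_2|x|.$$
So on this disc $|\rho(x)-\rho(x')|\le2\pi_1\pi_2(|x|+|x'|)|x-x'|$. Also $\operatorname{Var}_\pi(q)=\pi_1\pi_2|q(s,1)-q(s,2)|^2$. For $\|h\|_*,\|h'\|_*\le1/4$, Cauchy–Schwarz for the positive operator $GP$ and (3) therefore give
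$$\big\|P|R(Gh)-R(Gh')|\big\|_*\le8(\|h\|_*+\|h'\|_*)\|h-h'\|_*. \tag{5}$$

*Step 4: contraction.* The function $Q^\circ+Gh$ solves (1) if $h=\Phi_\theta(h)$, where
$$\Phi_\theta(h)=(u-u^\circ)+\beta\Delta P\,V^\circ+\beta\Delta P\,\pi Gh+\beta P_\eta R(Gh).$$
For small $c$ we have $|P_\eta|\le2P$. By (4) and (5), the Lipschitz constant of $\Phi_\theta$ on the ball $\|h\|_*\le1/128$ is then at most $2\gamma\sqrt H+1/4\le1/2$. Moreover,
$$\|\Phi_\theta(0)\|_*\le H\max_i|\alpha_i-\alpha_i^\circ|+4\gamma H^{3/2}\le1/256$$
if $c$ is small enough. The iterates from zero stay in the ball, are holomorphic in $\theta$, and converge uniformly.

For real $\theta$ the limit is real, so it gives the unique real solution of (1). Since $F=Q(s,1)-Q(s,2)-u(s,1)+u(s,2)$, the stated bound follows. If two of the polydiscs overlap, their intersection is convex and contains an open set of real points. The two extensions therefore agree there. □

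## 3. FEEDFORWARD ANN AND POLYNOMIALS

### 3.1. Definitions

In a feedforward ANN (FFANN), each neuron applies an activation function to an affine combination of the outputs of the preceding layer. The input is $\theta$, and the last layer is one neuron with the identity activation. Biases count as weights. A logistic FFANN uses $\sigma(x)=1/(1+e^{-x})$ in its hidden layers.

A finite set $\mathcal I\subset\{0,1,\dots\}^p$ is *downward closed* if it contains every multi-index that is coordinatewise below one of its elements. Let $\mathcal P_{\mathcal I}$ be the span of the corresponding monomials. These spaces include tensor products, complete polynomials, and isotropic or anisotropic Smolyak polynomials (Judd et al., 2014). They are unchanged by affine rescaling of the individual coordinates.

Let $\mathcal E_\infty(H,\varepsilon)$ be the base-2 logarithm of the smallest number of functions that approximate every member of $\mathcal F_H$ within $\varepsilon$ in the sup norm. It measures the number of bits in an approximation that is evaluated without further access to the model. Define $\mathcal E_1\le\mathcal E_\infty$ in the same way, using the $L_1$ norm of the uniform distribution on $\Theta$. Finally, put
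$$N=N(H,\varepsilon)=H^{m/2}\min\{H/\varepsilon,\,H^2\}^{p/2}.$$

### 3.2. Size of the Approximations

I use the following theorem of Bronshtein (1976). The convex functions on $[0,1]^p$ with a fixed bound and a fixed Lipschitz constant have a sup-norm $\delta$-net of log cardinality $O(\delta^{-p/2})$ for $0<\delta\le1$.

**Theorem 1.** *Let $H\ge2$, $0<\varepsilon\le1$, and $\lambda=\log(2H/\varepsilon)$.*

*(a) If $\varepsilon\ge1/H$, then $\mathcal E_\infty(H,\varepsilon)\le CN$. Otherwise $\mathcal E_\infty(H,\varepsilon)\le CN\lambda^{p+1}$.*

*(b) Every $F\in\mathcal F_H$ is uniformly within $\varepsilon$ of a tensor product polynomial with at most $CH^{k+3m/2}\lambda^p$ terms.*

*(c) Every $F\in\mathcal F_H$ is uniformly within $\varepsilon$ of a logistic FFANN with at most $C\lambda$ layers and $CN\lambda^{p+1}$ nonzero weights, each bounded in absolute value by $(2H/\varepsilon)^C$.*

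*Proof.* *Part (b).* This is the usual passage from holomorphy to polynomial approximation; see Cohen and DeVore (2015). Rescale $\Theta$ to $[-1,1]^p$. The Bernstein ellipse with parameter $1+t$ lies within distance $t$ of $[-1,1]$. By Lemma 2, $F$ is holomorphic and bounded by $3H$ on a product of such ellipses with parameters $1+c/H_i$.

Cauchy's formula bounds the Chebyshev coefficient of index $\nu$ by $3H2^p\prod_i(1+c/H_i)^{-\nu_i}$. Keeping the terms with $\nu_i\le CH_i\lambda$ for all $i$ leaves an error of at most $\varepsilon/2$.

*Part (a).* If $\varepsilon<1/H$, round each of these coefficients to $C\lambda$ bits.

If $\varepsilon\ge1/H$, split $Y$ into at most $CH^{m/2}$ boxes with sides at most one. On a box with center $y_0$, the function $U_d+C_1|y-y_0|^2$ is convex, bounded by $C$, and $C$-Lipschitz. Apply Bronshtein's theorem on each box with $\delta=\varepsilon/(2H)$, and use $F=H(U_1-U_2)$.

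*Part (c).* First suppose $\varepsilon\ge1/H$. I follow the argument of Dudley (1974). Let $f=U_d+C_1|y|^2$ and $\delta=\varepsilon/(4H)$. The points $y+g(y)$ lie within distance $C$ of $(1+2C_1)Y$. They can be divided into at most $CH^{m/2}\delta^{-p/2}\le CN$ groups of diameter at most $\sqrt\delta$. Select one $y'$ from each group. For $y$ in the same group,
$$0\le f(y)-f(y')-g(y')\cdot(y-y')\le(g(y)-g(y'))\cdot(y-y')\le\delta,$$
where the last step uses $a\cdot b\le|a+b|^2/4$. The quadratic terms cancel in $F$. Hence $F$ is within $\varepsilon/2$ of a difference of two maxima of $CN$ affine functions, whose coefficients are polynomially bounded in $H$. Binary trees of maximum gates compute these in depth $C\lambda$.

If $\varepsilon<1/H$, use the polynomial from (b). The Chebyshev identities $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$ compute all of its basis functions in depth $C\lambda$ and width $CN\lambda^p$. Only product gates, identity gates, and affine maps are needed.

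It remains to replace the gates by neurons, using finite differences as in Mhaskar (1996). For small $t>0$,
$$x=\frac{4\sigma(tx)-2}{t}+O(t^2|x|^3),\qquad x^2=\frac{\sigma(1+tx)-2\sigma(1)+\sigma(1-tx)}{t^2\sigma''(1)}+O(t^2x^4),$$
and $|\max\{x,0\}-x\sigma(x/t)|\le t$. Products are differences of squares. So each gate can be computed within $\zeta$ on inputs bounded by $A\ge1$, using a bounded number of neurons in two layers and weights polynomial in $A/\zeta$.

Maxima are 1-Lipschitz, and the numbers multiplied in the Chebyshev circuit lie in $[-1,1]$. Errors therefore grow by at most a constant factor per level. Taking $\zeta=(\varepsilon/2H)^C$ and absorbing the affine maps into the following layers completes the proof. □

## 4. WORST-CASE MODELS

In this section $H\ge H_0$, where $H_0$ is a sufficiently large constant depending only on $k,m$.

### 4.1. Building Blocks

**Tree models.** Call a state *idle* if its two alternatives have the same utility and transitions. A tree model starts at the root of a finite tree whose leaves all have depth $D\le H-1$. Within the tree, utilities are zero and transitions do not depend on $\eta$.

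After reaching a leaf, the process spends $n=\lceil H\rceil$ idle periods with zero utility, during which the state counts nature's draws. Let $X=(X_1,\dots,X_m)$ be the resulting sample frequencies of outcomes $1,\dots,m$. The process then enters an idle absorbing state with utility $\psi(\alpha,X)$. The function $\psi$ may depend on the leaf. It must be affine in $\alpha$ and satisfy $|\psi|\le1$.

Put $\Lambda=\beta^{D+n}H$, so that $H/16\le\Lambda\le H$. By (2),
$$V(\text{root})=\max_\pi E_\pi\Big[\Lambda\psi-\sum_{t<D}\beta^t\kappa(\pi(\cdot\mid s_t))\Big]. \tag{6}$$
The optimal policy $\pi$ also maximizes the continuation of this objective from each node $v$. Suppose at most $\nu$ non-idle decisions remain at $v$, and let $\pi'$ be any policy that is uniform at idle states. Since $0\le\kappa\le1$,
$$\Lambda\big(E_{\pi'}[\psi\mid v]-E_\pi[\psi\mid v]\big)\le\nu. \tag{7}$$

**Windows.** For $m\ge1$, put $w=\sqrt{m/n}$. The *window* with center $(a_1,\dots,a_m)$ is $\prod_j[a_j-4w,a_j+4w)$. Its *core* is the set of $\theta$ with $|\eta_j-a_j|\le2w$ for all $j$. All windows below lie inside the range of $\eta$. On the core, Chebyshev's inequality gives
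$$\Pr(X\in\text{window})\ge15/16. \tag{8}$$
When $m=0$ there is one window, which always contains $X$ and has core $\Theta$, and $w^m$ means 1.

For a given window, set $Z_i=\alpha_i$ for $i\le k$, and let $Z_{k+j}$ be $(X_j-a_j)/w$ clipped to $[-4,4]$. Write $z(\theta)=EZ$. The coordinate $z_{k+j}$ depends only on $\eta_j$, and
$$0\le z_{k+j}'\le1/w\ \text{ everywhere},\qquad z_{k+j}'\ge3/(4w)\ \text{ on the core}. \tag{9}$$
To check this, write $Z_{k+j}=g(X_j)$. Then $z_{k+j}'=nE[g((b+1)/n)-g(b/n)]$, where $b$ is binomial with parameters $n-1$ and $\eta_j$. This gives the first pair of bounds. On the core, Chebyshev's inequality puts both arguments of $g$ within $2w$ of $\eta_j$ with probability at least $3/4$. There the slope of $g$ is $1/w$, which gives the last bound.

On the core we also have $|z_{k+j}-(\eta_j-a_j)/w|\le E|X_j-\eta_j|/w\le1/2$. So the image of the core under $z$ contains $[-1,1]^p$. By (9), every measurable $A\subset[-1,1]^p$ satisfies
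$$\operatorname{vol}\{\theta\in\text{core}:z(\theta)\in A\}\ge w^m\operatorname{vol}(A). \tag{10}$$

### 4.2. A Reporting Model

In the next model, the agent selects a window and then reports $z(\theta)$ one binary digit at a time. A quadratic scoring rule (Brier, 1950) rewards accuracy. A bonus attached to each possible final report stores one bit in the value function.

The difficulty is that the reward for a late digit is smaller than the utility shocks. To overcome this, late rounds are played only with small probability, and their stakes are raised in inverse proportion. The expected payment is unchanged, while an agent who reaches a late round has a strong incentive to answer correctly. The reweighting is that of the single-term estimator of Rhee and Glynn (2015).

**Proposition 1.** *For $H\ge H_0$ and $0<\varepsilon\le1$, there are at least $2^{cN(H,\varepsilon)}$ models with the following properties. Each has at most $H^C$ states, including a state $s_0$ with $u(s_0,\cdot)=0$ and $0\le F(s_0,\cdot)\le1$. For any two of the models, the functions $F(s_0,\cdot)$ differ by at least $\varepsilon/4$ on a subset of $\Theta$ of relative volume at least $c$.*

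*Proof.* *Step 1: construction.* Let $c_1>0$ be a small constant, fixed in Step 3. Choose the largest integers $\ell$ and $J$ with
$$2^\ell\le\min\{1/\varepsilon,\ c_1H/4\},\qquad 2^{2J-\ell}\le c_1H. \tag{11}$$
Then $\ell\ge0$ and $J_0:=J-\ell\ge1$.

For each coordinate of $\eta$, take the largest possible power of two of disjoint intervals of length $8w$ in its range. Their products form $M_0$ disjoint windows, with $c\le M_0w^m\le C$.

The agent first selects a window in $\log_2M_0$ decisions. The report starts at $r_0=0\in\mathbb R^p$. In round $j=1,\dots,J$, the agent makes $p$ decisions, moving each coordinate up or down by $2^{-j}$ to obtain $r_j$. Thus $r_J$ is the center of one of $2^{pJ}$ equal cubes that partition $[-1,1]^p$. A *cell* is a pair consisting of a window and such a cube. By (11), the number of cells is
$$M=M_02^{pJ}\ge cN(H,\varepsilon).$$

After each of rounds $J_0,\dots,J-1$, nature stops the reporting with probability $1/2$. Let $\tau$ be the last round played, and put $\varpi_j=\Pr(\tau=j)$. Then
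$$\varpi_{J_0}\ge\tfrac12,\qquad \varpi_j\ge2^{-j}\ \ (J_0\le j\le J),\qquad \varpi_J=2^{-\ell},\qquad \Pr(\tau\ge j)\le2^{J_0-j}.$$
Pad stopped paths with idle states to the common depth $D=\log_2M\le C\log H$.

Define the score $\phi(r,Z)=2r\cdot Z-|r|^2$, where $Z$ refers to the selected window. Its expectation is $\phi(r,z)=|z|^2-|z-r|^2$. Define the payment
$$\Pi=\begin{cases}\phi(r_{J_0},Z)/\varpi_{J_0},&\tau=J_0,\\ \{\phi(r_\tau,Z)-\phi(r_{\tau-1},Z)\}/\varpi_\tau,&\tau>J_0.\end{cases}$$
Because $|\phi(r,Z)-\phi(r',Z)|\le10p\|r-r'\|_\infty$, we have $|\Pi|\le20p$.

For a pattern $\omega\in\{0,1\}^M$ indexed by the cells, the terminal utility is
$$\psi=\psi^0+\frac{\omega(\text{reported cell})\,1\{\tau=J\}}{\Lambda},\qquad \psi^0=\frac12\,1\{X\in\text{selected window}\}+\frac{\Pi}{200p}.$$
This is affine in $\alpha$ and bounded by one. Denote the value at the root by $V_\omega$, and by $V_0$ when the pattern is zero.

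Finally, add a state $s_0$ with zero utility. Alternative 1 leads to the root of the tree with pattern $\omega$, and alternative 2 leads to the root of a copy with the zero pattern. At $s_0$, the function to be approximated is $F_\omega=\beta(V_\omega-V_0)$. Counting the draws takes at most $(n+1)^{m+1}$ states per leaf, so there are at most $H^C$ states in total.

*Step 2: good parameters.* Put
$$\delta_j=(56p)^{-1}2^{-j-(J-j)/4}.$$
Call $z\in[-1,1]^p$ *good* if, for each $j\le J$, each coordinate of $z$ is at distance at least $\delta_j$ from all $2^{j-1}$ possible values of that coordinate of $r_{j-1}$. The points that are not good have relative volume at most $p\sum_j2^{j-1}\delta_j\le1/16$.

Fix $\theta$ in the core of a window, with $z=z(\theta)$ good. A *plan* specifies a window and all $J$ reports. The *truthful plan* selects this window and always moves toward $z$. Its final report $r_J^*$ is, in every coordinate, the possible report closest to $z$.

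Nature's only move before any non-idle decision is to continue. A policy therefore induces a distribution on plans that is independent of $\tau$ and $X$. I claim that, for every $\omega$,
$$\text{the optimal policy follows the truthful plan with probability at least }3/4. \tag{12}$$

*Step 3: proof of (12).* Consider the node at the start of round $j$ after truthful play. For each continuation plan the payments telescope:
$$E[\Pi\mid\text{node, plan}]=\frac{\phi(r_J,z)-A}{\Pr(\tau\ge j)}.$$
Here $A=\phi(r_{j-1},z)$ if $j>J_0$, and $A=0$ otherwise. In particular, truthful continuation maximizes the conditional expectation of $\psi^0$.

Suppose the agent moves coordinate $i$ the wrong way in round $j$. Later moves total at most $2^{-j}-2^{-J}$, so
$$|z_i-r_{J,i}|\ge\delta_j+2^{-J},\qquad\text{whereas}\qquad |z_i-r^*_{J,i}|\le2^{-J}.$$
The expected score thus falls by at least $\delta_j^2$. The conditional expectation of $\Lambda\psi^0$ falls by at least
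$$\frac{\Lambda\delta_j^2\,2^{j-J_0}}{200p}=\frac{\Lambda2^{\ell-2J}}{200p(56p)^2}\,2^{(J-j)/2}\ \ge\ 200p\,2^{(J-j)/2}.$$
The inequality follows from (11) and $\Lambda\ge H/16$ once $c_1$ is small enough. This fixes $c_1$.

Let $e_j$ be the conditional probability that the optimal policy makes a mistake in this round. At most $p(J-j+1)$ non-idle decisions remain, and the bonus contributes between zero and one to $\Lambda\psi$. So (7) gives
$$e_j\cdot200p\,2^{(J-j)/2}\le p(J-j+1)+1\le2p(J-j+1).$$
It follows that
$$\sum_{j=1}^Je_j\le\frac1{100}\sum_{i\ge0}(i+1)2^{-i/2}<\frac18.$$

It remains to consider the choice of window. By (8), the truthful plan has $E\psi^0\ge15/32-1/10$. A plan with another window has $E\psi^0\le1/32+1/10$. The gap exceeds $1/5$, and the truthful plan maximizes $E\psi^0$ among all plans. Applying (7) at the root bounds the probability of a wrong window by $5(D+1)/\Lambda$, which is at most $1/8$ for $H\ge H_0$. This proves (12).

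*Step 4: separation.* Let $\pi_\omega$ and $\pi_0$ be the optimal policies for the two patterns. Use each policy in the other's objective (6). Since $\Pr(\tau=J)=2^{-\ell}$,
$$2^{-\ell}E_{\pi_0}[\omega(\text{planned cell})]\le V_\omega-V_0\le2^{-\ell}E_{\pi_\omega}[\omega(\text{planned cell})].$$
These inequalities hold for every $\theta$, so $0\le F_\omega\le1$.

For the parameters of Step 2, (12) shows that $V_\omega-V_0\ge\frac34\,2^{-\ell}$ when the true cell has bit 1. When it has bit 0, $V_\omega-V_0\le\frac14\,2^{-\ell}$. Two patterns that differ at the true cell therefore satisfy
$$|F_\omega(\theta)-F_{\omega'}(\theta)|\ge\beta2^{-\ell}/2\ge\varepsilon/4.$$

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) states that, for $M\ge8$, there are at least $2^{M/8}$ patterns of which any two differ in at least $M/8$ cells. For such a pair, these cells make up at least $1/8$ of the total $z$-volume $2^pM_0$. Removing the points that are not good leaves at least $1/16$. By (10), the corresponding parameters have volume at least $w^m2^pM_0/16\ge c$. □

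### 4.3. Lower Bounds for Encodings and ANNs

**Theorem 2.** *There is $\varepsilon_0=\varepsilon_0(k,m)>0$ such that the following hold for $H\ge H_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) $\mathcal E_1(H,\varepsilon)\ge cN(H,\varepsilon)$.*

*(b) Fix a Lipschitz activation function with values in $[0,1]$, and let $W,B\ge2$. Suppose every $F\in\mathcal F_H$ is within $\varepsilon$ in $L_1$ of a FFANN with at most $L$ layers and $W$ nonzero weights, each at most $B$ in absolute value. Then*
$$WL\log(WB/\varepsilon)\ge c'N(H,\varepsilon),$$
*where $c'>0$ depends only on $k,m$ and the Lipschitz constant.*

*(c) Let $I\ge1$, and consider a list of functions on $\Theta$. Suppose that, for every model and state, using some member of the list in place of $F$ changes the law of $I$ independent choices at that state by at most $\varepsilon_0$ in total variation, on average over $\Theta$. Then the logarithm of the length of the list is at least*
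$$cN(H,I^{-1/2})=cH^{k/2+m}\min\{I,H^2\}^{p/4}.$$

*Proof.* *Part (a).* Apply Proposition 1 with $C\varepsilon$ in place of $\varepsilon$. For large enough $C$, the resulting functions are more than $2\varepsilon$ apart in $L_1$. Also $N(H,C\varepsilon)\ge C^{-p/2}N(H,\varepsilon)$.

*Part (b).* In this part, constants may depend on the activation. After unused neurons are deleted, each layer has at most $W$ neurons. The depth and the positions of the nonzero weights can then be chosen in at most $L(CLW^2)^W$ ways.

Inputs and hidden outputs are bounded by one. Induction over the layers shows that changing each nonzero weight by at most $\zeta$ changes the output by at most $\zeta(CWB)^L$. Rounding the weights thus gives a $2\varepsilon$-net for $\mathcal F_H$ in $L_1$, with log cardinality at most $CWL\log(WB/\varepsilon)$. Now use (a), reducing $\varepsilon_0$ if needed.

*Part (c).* Apply Proposition 1 with $\varepsilon=I^{-1/2}$. At $s_0$, the log odds equal $F\in[0,1]$. For any two of the models, the choice probabilities therefore differ by at least $cI^{-1/2}$ on a fraction $c$ of $\Theta$. On that set, the Hellinger affinity of the two sample laws is at most $(1-c/I)^I\le e^{-c}$, so their total variation distance is at least $1-e^{-c}$. For small $\varepsilon_0$, no member of the list can serve both models. □

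Conversely, an error of $\varepsilon$ in the log odds gives Kullback–Leibler divergence at most $\varepsilon^2/8$ per choice. By Pinsker's inequality, the total variation error for $I$ choices is at most $\sqrt I\,\varepsilon/4$. Theorem 1(a) thus matches part (c) up to logarithms.

### 4.4. Comparison with Smolyak Polynomials

For polynomials, one model suffices, even if the polynomial space is selected with knowledge of that model.

**Theorem 3.** *For $H\ge H_0$ there is $F\in\mathcal F_H$ with the following property. If $\mathcal I$ is downward closed and some member of $\mathcal P_{\mathcal I}$ has sup-norm distance less than $4^{-p-1}$ from $F$, then $|\mathcal I|\ge cH^{k+3m/2}$.*

*Proof.* *Step 1: a narrow peak.* Let $\theta^*$ be the center of $\Theta$. Use the window centered at $\eta^*$, and put $z^*=z(\theta^*)$. In a tree of depth $p$, let the agent choose $v\in\{-1,1\}^p$ and receive $\psi=v\cdot(Z-z^*)/(8p)$. Write $A(\theta)=\beta V(\text{root})$. By (6),
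$$A(\theta^*)=0,\qquad A(\theta)\ge cH\|z(\theta)-z^*\|_1-p\log2.$$

Add three states with zero utility. At $s_0$, the alternatives lead to $s_1$ and $s_2$, respectively. At $s_1$, the agent chooses between the root and an idle absorbing state with zero utility. The state $s_2$ is idle and leads to the root. Then $V(s_1)=\log((e^A+1)/2)$ and $V(s_2)=A$, so
$$f:=F(s_0,\cdot)+\beta\log2=\beta\log(1+e^{-A}).$$
Rescale $\Theta$ to $x\in[-1,1]^p$. By (9),
$$f(0)\ge\tfrac13,\qquad 0\le f(x)\le2^p\exp\Big(-c\sum_i\min\{H_i|x_i|,H\}\Big). \tag{13}$$

*Step 2: a functional that detects the peak.* For an integer $\nu\ge1$, define
$$\chi(t)=\Big(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\Big)^2,\qquad t_j=\frac{\pi j}{2\nu},\qquad \mu_\nu(g)=\sum_{j=1}^{4\nu}(-1)^j\chi(t_j)\,g(\sin t_j).$$
The Fejér kernel $\chi$ is a nonnegative trigonometric polynomial of degree $\nu-1$, with mean $1/\nu$ and $\chi(2\pi)=1$. The absolute weights in $\mu_\nu$ therefore sum to 4. The total weight at the node $x=0$ is at least one, and every other node has $|x|\ge1/\nu$.

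The alternating sum over the $t_j$ vanishes on trigonometric polynomials of degree below $2\nu$. Hence $\mu_\nu$ vanishes on algebraic polynomials of degree at most $\nu$.

Let $\mu$ be the tensor product of the $\mu_{\nu_i}$, with $\nu_i=\lfloor\delta H_i\rfloor$. By (13),
$$\mu(f)\ge\tfrac13-8^p\exp(-c\min\{1/\delta,H\})\ge\tfrac14$$
for a small constant $\delta$ and $H\ge H_0$. Since $\mu$ annihilates constants, $\mu(F)\ge1/4$ as well.

*Step 3: counting terms.* Suppose $(\nu_1,\dots,\nu_p)\notin\mathcal I$. Then each element of $\mathcal I$ has some coordinate $i$ below $\nu_i$, so $\mu$ annihilates $\mathcal P_{\mathcal I}$. The absolute weights of $\mu$ sum to at most $4^p$. Every member of $\mathcal P_{\mathcal I}$ is therefore at distance at least $4^{-p-1}$ from $F$.

Otherwise, $|\mathcal I|\ge\prod_i(\nu_i+1)\ge\delta^pH^{k+3m/2}$. □

In this example, $F$ changes by a fixed amount over a distance of order $1/H_i$ along each axis. By Cauchy's estimate, the radii in Lemma 2 cannot be enlarged by more than a constant factor while keeping its bound.

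These results concern the existence of approximations at one state, in the worst case over state spaces. They do not bound the cost of training, and they do not cover the autocorrelation of an unobservable as an input. Nor do they say that the bus engine model is hard. They show that the success of a small network for a patient agent must rest on the structure of the particular model, since logit shocks and a small number of parameters do not guarantee it.
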